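# Exact Outlier Set Estimation with Leverage in the Exponent, for Separated or Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $N$ observations on $p$ regressors and an intercept, we seek the $L$ observations whose deletion leaves the smallest residual sum of squares. Kashyap and Maiyuran find them by examining all $L$-subsets, and the published bounds for later exact methods remain exponential in $\min(L,p)$. For separated or Gaussian data we replace this exponent, up to logarithmic factors, by the sum $\kappa$ of the $L$ largest leverages. Always $\kappa\le\min(L,p+1)$, and $\kappa=L(p+1)/N$ when the leverages are equal.

Our search is randomized and does not certify its answer. For any design, it finds an exact optimum with high probability in $N^{O(1+\kappa\ln N)}$ arithmetic operations, provided that at the optimum the deleted residuals exceed the retained ones by a fixed factor. Separation is unnecessary in the Gaussian mean-shift model with at most $L$ outliers. There, $N^{O(1+\kappa\ln^4N)}$ operations suffice with probability tending to one, provided that no $L$ clean rows dominate the other clean rows. In this model the time is polynomial for every design with $\kappa\le1/\ln^4N$, which allows both $L$ and $p$ to be nearly $\sqrt N$. Under the randomized exponential time hypothesis, exponential dependence on $\kappa$ is unavoidable for separated data.

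## I. Introduction

The data are pairs $(x_i,y_i)$, $i\in A=\{1,\dots,N\}$, where $x_i$ consists of $p$ regressors and a constant 1. Most pairs follow a linear model, and an unknown subset does not. Let $N\ge3$ and $1\le L<N$, and write

$$r_i(\alpha)=y_i-x_i^T\alpha,\qquad J(S,\alpha)=\sum_{i\in S}r_i(\alpha)^2,\qquad J_1(S)=\min_\alpha J(S,\alpha).$$

A set of size $N-L$ is *optimal* if it minimizes $J_1$ among sets of that size. It is the Gaussian maximum likelihood estimate of the inlier set, and its fit is the least trimmed squares estimate of [Rousseeuw, 1984].

Theorem 4 of [Kashyap and Maiyuran, 1993] computes an optimal set from the identity

$$J_1(A\setminus W)=J_1(A)-\hat r_W^T(I-H_{WW})^{-1}\hat r_W. \tag{1.1}$$

Here $H$ and $\hat r$ are the hat matrix and the residual vector of the full data. The identity is evaluated for all $\binom NL$ sets $W$, and the authors leave open how to limit this work for large $N$ or $L$. For fixed $p$, $O(N^{p+2})$ operations suffice [Mount et al., 2014]. Neither bound is polynomial when $L$ and $p$ both grow. Our bounds use two other quantities.

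**Definition 1 (total leverage):** Let $h_i=H_{ii}$. The total leverage $\kappa$ is the sum of the $L$ largest $h_i$. Equivalently, it is the largest trace of a matrix $H_{WW}$ in (1.1).

Because of the intercept, $1/N\le h_i\le1$. Hence $L/N\le\kappa\le\min(L,p+1)$.

**Definition 2 (crowding index):** Let $S^*$ be the lexicographically first optimal set, $\alpha^*$ its least squares fit of minimum norm, and $O=A\setminus S^*$. Put

$$a_j=|r_j(\alpha^*)|,\qquad t=\max_{i\in S^*}a_i,\qquad g_j=a_j-t\quad(j\in O).$$

Each $g_j$ is nonnegative, since otherwise an exchange would lower $J$. The crowding index is

$$\Gamma=\sum_{j\in O}\min\{1,\;h_ja_j/g_j\}, \tag{1.2}$$

where a term with $g_j=0$ counts as 1.

A deleted observation thus contributes about its leverage, unless its residual is close to the largest retained one. Always $\Gamma\le L$.

Section II shows that for every data set an optimal set is found, with high probability, in $N^{O(1+\Gamma+\kappa\ln N)}$ operations (Theorem 4). Section III bounds $\Gamma$ under Gaussian noise, for any design and any mean vector, on the event that the retained residuals are not much larger than the noise (Theorem 5).

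Together these give our main result, Theorem 6. It concerns the Gaussian model with at most $L$ shifted means, under a stability condition on the clean rows that is automatic when $\kappa\le1/3$. In this model the exact optimum costs $N^{O(1+\kappa\ln^4N)}$ operations, with probability tending to one. The outliers may mask one another. Also, $L$ may exceed their true number, so that the optimal cut passes through the noise.

Section IV gives a lower bound, Section V gives examples, and Section VI discusses earlier work. We claim no improvement in the worst case over all data, since $\Gamma$ can equal $L$.

## II. A Randomized Search for the Optimal Set

We count real arithmetic operations, including square roots and uniform and Gaussian draws. The letters $C$ and $c$ denote positive absolute constants that may change between lines.

A change of parameters makes the design an $N\times d$ matrix $X$ with orthonormal columns, where $d$ is its rank. We use these coordinates unless stated otherwise. Then $h_i=|x_i|^2$, and $|X^Tv|\le|v|$ for all $v$. Put

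$$\ell=\sqrt{\ln N},\qquad k=\lfloor4\kappa\rfloor,\qquad J^*=J_1(S^*),\qquad D(S,\beta)=\sum_{i\in S}r_i(\beta)x_i .$$

In particular, $|D(S,\beta)|^2\le J(S,\beta)$. At the global optimum a stronger bound holds.

**Theorem 1:** Every set $S$ of size $N-L$ satisfies

$$|D(S,\alpha^*)|^2\le J(S,\alpha^*)-J^*. \tag{2.1}$$

**Proof:** With $D=D(S,\alpha^*)$,

$$J^*\le J(S,\alpha^*+D)=J(S,\alpha^*)-2|D|^2+\sum_{i\in S}(x_i^TD)^2\le J(S,\alpha^*)-|D|^2.\qquad\blacksquare$$

The search uses two procedures. The first removes gross outliers at a cost that does not depend on their size.

**Procedure START.**

1. Draw a $d$-subset $B\subseteq A$ with probability $\det(X_B)^2$.
2. Draw $E$ uniformly among the subsets of $A$ of size at most $2k$, and let $B'=B\triangle E$. Abort if the rows in $B'$ are linearly dependent. Otherwise let $\alpha_0$ fit them exactly.
3. Call $j$ *reachable* if $x_j=\sum_{i\in B'}c_ix_i$ with $\sum|c_i|\le N^3$. Return the $N-L$ reachable indices with the smallest $|r_j(\alpha_0)|$, or abort if there are too few.

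The first draw takes polynomial time [Hough et al., 2006].

**Theorem 2:** Let $|S|=N-L$, and suppose $|r_i(\beta)|\le\tau$ for all $i\in S$. With probability at least $\frac12N^{-4k}$, START returns a set $S_0$ with $J(S_0,\beta)\le9N^7\tau^2$.

The proof appears in the Appendix.

The second procedure perturbs the current fit and selects a new set. It uses a standard fact about arrangements [Edelsbrunner, 1987]: on a flat of dimension at most $k$, any $n$ affine functions have at most $(2n+1)^k$ sign patterns. The patterns can be listed, with a point realizing each, in $(nN)^{O(k+1)}$ operations. Both statements follow by inserting the functions one at a time and recursing on each zero set.

**Procedure STEP$(S,\rho,F)$,** where $|S|=N-L$, $\rho>0$ and $|F|\le L$.

1. Let $G=\sum_{i\in S}x_ix_i^T$. Find a subspace $U$ of codimension at most $k$ on which $u^TGu\ge|u|^2/2$. Let $V=\{v:u^TGv=0\text{ for all }u\in U\}$, so that $\mathbb R^d=U\oplus V$.
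2. Let $b$ minimize $J(S,\cdot)$ over $U$. Draw a standard Gaussian vector $\xi$ in $U$, and form the flat $\Phi=b+\sqrt\rho\,\xi+V$.
3. Put $\delta_j=3\ell\sqrt{\rho h_j}$. Choose uniformly one of the sign patterns on $\Phi$ of the functions $r_j(\alpha)$ and $\pm r_i(\alpha)\pm r_j(\alpha)-\delta_i+\delta_j$, $i<j$.
4. The pattern determines the order of the *scores* $|r_j(\alpha)|-\delta_j$. Return the $N-L$ indices outside $F$ with the lowest scores, breaking ties by index.

The subspace $U$ exists because $I-G$ is positive semidefinite with trace at most $\kappa$, so at most $2\kappa$ eigenvalues of $G$ lie below $1/2$. By the law of inertia, symmetric Gaussian elimination on $G-I/2$ produces such a subspace. The space $V$ holds the few directions in which masking can occur.

Call $\alpha$ *close* to $\beta$ if $|x_j^T(\alpha-\beta)|\le\delta_j$ for every $j$. Call the step *faithful* to $\beta$ if the chosen pattern is that of a point of $\Phi$ close to $\beta$.

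**Theorem 3:** Fix $\beta$.

A) The flat $\Phi$ contains a point close to $\beta$ with probability at least $(1-1/N)\exp(-2|D(S,\beta)|^2/\rho)$. The step is faithful with probability at least $N^{-5k}$ times this bound.

B) If a faithful step returns $S'$, then

$$|r_j(\beta)|\le|r_i(\beta)|+2\delta_j\qquad\text{for all } j\in S',\ i\notin S'\cup F. \tag{2.2}$$

The proof appears in the Appendix.

A **trial** now runs as follows.

1. Choose a size uniformly from $\{0,\dots,L\}$, and then a uniformly random set $F$ of that size.
2. Obtain $S_0$ from START. If $J_1(S_0)=0$, return $S_0$.
3. Put $m=1+\lceil25\log_4N\rceil$ and $\rho_s=18N^7J_1(S_0)\,4^{1-s}$. Compute $S_s=\mathrm{STEP}(S_{s-1},\rho_s,F)$ for $s=1,\dots,m$, and return $S_m$.

**Theorem 4:** For every data set, a trial takes $N^{O(1+\kappa)}$ operations and returns an optimal set with probability at least

$$N^{-C(1+\Gamma+\kappa\ln N)}. \tag{2.3}$$

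**Proof:** The operation count follows from the bound on listing sign patterns.

Apply Theorem 2 to $(S^*,\alpha^*,t)$ and condition on its conclusion. If $t=0$, then $J_1(S_0)=0$ and the trial succeeds. Suppose $t>0$. Then

$$t^2\le J^*\le J_1(S_0)\le J(S_0,\alpha^*)\le9N^7t^2. \tag{2.4}$$

Condition also on the event $F=\{j\in O:g_j\le h_ja_j\}$. This set has at most $\Gamma$ members, so the event has probability at least $N^{-1-\Gamma}$.

Write $\delta_{js}$ for the value of $\delta_j$ at step $s$, and suppose that step $s$ is faithful to $\alpha^*$. Pair the members $j$ of $S_s\setminus S^*\subseteq O\setminus F$ with the members $i$ of $S^*\setminus S_s$. By (2.2), each pair satisfies

$$g_j\le a_j-a_i\le2\delta_{js},\qquad a_j^2-a_i^2\le4a_j\delta_{js}.$$

Theorem 1 therefore gives

$$|D(S_s,\alpha^*)|^2\le\sum_{j\in O\setminus F}4a_j\delta_{js}\,\mathbf 1\{g_j\le2\delta_{js}\}. \tag{2.5}$$

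We now add the exponents in Theorem 3A along a faithful run. By (2.4), the exponent of the first step is at most 1. For the later steps, use $\rho_{s+1}=\rho_s/4$ and $\delta_{js}/\rho_s=9\ell^2h_j/\delta_{js}$. Since $\delta_{js}$ halves at each step,

$$\sum_{s=1}^{m-1}\frac{2|D(S_s,\alpha^*)|^2}{\rho_{s+1}}
\le288\,\ell^2\sum_{j\in O\setminus F}a_jh_j\sum_{s:\,\delta_{js}\ge g_j/2}\frac1{\delta_{js}}
\le1152\,\ell^2\,\Gamma .$$

Given $S_0$, the right side of (2.5) is not random, so the conditional bounds for successive steps can be multiplied. All $m$ steps are faithful with probability at least

$$e^{-1}(1-1/N)^mN^{-5km-1152\Gamma}.$$

Finally, (2.4) gives $\rho_m\le162N^{-11}t^2$, so $2\delta_{jm}\le t/N$ for $N\ge3$. Every $j\in O\setminus F$ has $g_j>h_ja_j\ge t/N$. No pair can therefore exist at step $m$, and $S_m=S^*$. Multiplying the three probabilities proves (2.3). $\blacksquare$

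**Comment 1:** Run $N$ times the reciprocal of (2.3) independent trials, and keep the set with the smallest $J_1$. It is optimal with probability at least $1-e^{-N}$. A trial does not need to know $\Gamma$ or the noise level.

**Comment 2:** If $a_j>(1+\gamma)t$ for all $j\in O$, then $\Gamma\le(1+1/\gamma)\kappa$. For fixed $\gamma>0$ the total cost is then $N^{O(1+\kappa\ln N)}$, with no assumption on the design or the noise. Such a gap is a relative form of the class separation by which Kashyap and Maiyuran judge a partition.

**Comment 3:** Subtracting $\delta_j$ in the score prevents a faithful step from ever overstating a residual. This is why (1.2) involves only the deleted observations. The next section depends on this, because the retained fit does not use the deleted responses.

## III. The Search with Gaussian Data

We now drop separation. Let

$$y=\mu+\sigma e, \tag{3.1}$$

where $\sigma>0$ and $e$ is a standard Gaussian vector. The design and the mean vector $\mu$ are fixed before $e$ is drawn.

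**Theorem 5:** There is an absolute constant $C_0$ with the following property. Let the design and $\mu$ be arbitrary, let $T\ge\sqrt{\ln N}$ and $\lambda\ge1$, and put $\Theta=\kappa T^2\ln^2N$. Then

$$P\bigl(t\le T\sigma\ \text{ and }\ \Gamma>C_0\Theta+\lambda\bigr)\le C\min(1,\Theta)\,e^{-\lambda}+C/N .$$

The proof appears in the Appendix.

It remains to bound $t$. In the *mean-shift model* there is an unknown clean set $A_0$, of size at least $N-L$, on which $\mu_i$ is a linear function of $x_i$. The other means and rows are arbitrary. For $\Lambda\ge1$, call the clean rows *$\Lambda$-stable* if

$$\sum_{i\in W}(x_i^Tv)^2\le\Lambda\sum_{i\in A_0\setminus W}(x_i^Tv)^2\qquad\text{for all } v \text{ and all } W\subseteq A_0,\ |W|\le L. \tag{3.2}$$

**Theorem 6:** Assume (3.1) and the mean-shift model, with $\Lambda$-stable clean rows. Probabilities refer to both the noise and the search.

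A) For $\lambda\ge1$, the search finds an optimal set in $N^{O(\lambda+\Lambda^2\kappa\ln^3N)}$ operations with probability at least $1-Ce^{-\lambda}-C/N$.

B) It finds one in $N^{O(1+\Lambda^2\kappa\ln^4N)}$ operations with probability at least $1-C/\ln N$.

C) If $\kappa\le1/3$, stability holds automatically with $\Lambda=1$. Hence, for every design with $\kappa\le1/\ln^4N$, an optimal set is found in $N^{O(1)}$ operations with probability at least $1-C/\ln N$. The exponent is an absolute constant.

**Proof:** Let $w$ be the least squares residual vector of the clean data alone. Its entries are centered Gaussian with variance at most $\sigma^2$. Thus $\max|w_i|\le2\sigma\ell$ with probability at least $1-2/N$. We show that this implies $t\le8\Lambda\sigma\ell$.

Let $W=A_0\cap O$. If $W$ is empty, then $A_0=S^*$ and $t\le2\sigma\ell$. Otherwise write the residuals of $\alpha^*$ on $A_0$ as $w-\Delta$. The vector $\Delta$ lies in the column space of the clean design, so $w^T\Delta=0$. Since $|A_0|\ge N-L$,

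$$|w|^2\ge J^*\ge|(w-\Delta)_{A_0\setminus W}|^2=|w|^2-|w_W|^2+2w_W^T\Delta_W+|\Delta_{A_0\setminus W}|^2 .$$

By (3.2), $|\Delta_W|^2\le\Lambda(|w_W|^2+2|w_W||\Delta_W|)$, so $|\Delta_W|\le3\Lambda|w_W|$. Every residual on $W$ has magnitude at least $t$. Therefore

$$t\sqrt{|W|}\le|(w-\Delta)_W|\le4\Lambda|w_W|\le8\Lambda\sigma\ell\sqrt{|W|}.$$

Part A now follows from Theorem 5 with $T=8\Lambda\ell$, Theorem 4 and Comment 1. For Part B, take $\lambda=1+\Theta\ln N$ in Theorem 5 and use $\Theta e^{-\Theta\ln N}\le1/\ln N$. For Part C, the left sum in (3.2) is at most $\kappa|v|^2$, and the right sum is at least $(1-2\kappa)|v|^2$. $\blacksquare$

## IV. A Lower Bound in Terms of Leverage

The randomized exponential time hypothesis states that 3-SAT on $n$ variables has no bounded-error algorithm running in time $2^{cn}$, for some $c>0$.

**Theorem 7:** Under this hypothesis, no randomized algorithm finds an optimal set in $2^{o(\kappa)}N^{O(1)}$ bit operations for all data with bounded integer entries. This holds even on data with $t=0$ and all deleted residuals nonzero, for which $\Gamma\le\kappa$.

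**Proof:** We use positive one-in-three satisfiability with $n$ variables and $O(n)$ clauses. By sparsification [Impagliazzo et al., 2001] and the linear-size reduction of [Schaefer, 1978], the hypothesis excludes time $2^{o(n)}$ for this problem.

Choose $p\ge n$ and $q\ge1$, both polynomial in $n$, and let $u_1,\dots,u_p$ be the unit vectors. Form the following pairs of regressor and response:

- $(0,0)$, and $(u_a,0)$ for each $a\le p$;
- $(u_a,1)$ for each $a\le n$;
- $(u_a+u_b+u_c,1)$ for each clause $(a,b,c)$.

Take $q$ copies of every pair, and let $L=nq$. Each leverage is at most $1/q$, so $\kappa\le n$.

For each $a\le n$, any fit misses at least $q$ of the observations at $u_a$. It misses only $L$ in total exactly when its intercept and last $p-n$ slopes vanish and its first $n$ slopes form a satisfying assignment. Hence $J^*=0$ exactly for satisfiable instances, and then all deleted residuals are nonzero. Running the supposed algorithm up to its time bound and testing whether its output has $J_1=0$ would decide satisfiability in time $2^{o(n)}$. $\blacksquare$

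**Comment:** In this construction $Lp/N=\Theta(n)$, while $L$ and $p$ may be arbitrarily large powers of $n$. So the exponent in Comment 2 is optimal up to logarithmic factors, even when $\kappa$ is far below $\min(L,p)$. We prove no lower bound under condition (3.2).

## V. Examples

Each example uses the Gaussian mean-shift model.

**Example 1 (equal leverages):** Balanced factorial designs have equal leverages, so $\kappa=L(p+1)/N$ at full rank. Theorem 6C gives polynomial time whenever $L(p+1)\le N/\ln^4N$. For $L$ and $p$ of order $N^{0.49}$, both $\binom NL$ and $N^{p+2}$ exceed $\exp(N^{0.49})$.

**Example 2 (Gaussian regressors):** Let the regressors be independent standard Gaussian variables, with $p+L\ln N\le cN$. Apply the usual singular value bounds [Vershynin, 2012] and a union bound. With probability tending to one, in the original coordinates,

$$\sum_{i\in A}(x_i^Tv)^2\ge\frac N2|v|^2,\qquad\sum_{i\in W}(x_i^Tv)^2\le\frac N6|v|^2,\qquad|x_i|^2\le C(p+\ln N)$$

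for all $v$, all $|W|\le L$ and all $i$. Thus $\Lambda=1$ and $\kappa=O(L(p+\ln N)/N)$. For $L$ and $p$ of order $N^{0.6}$, the bound falls from $\exp(N^{0.6+o(1)})$ to $\exp(N^{0.2+o(1)})$.

**Example 3 (masked outliers):** Start with a clean design that has $\kappa\le1/3$. Append at most $L$ outliers whose rows span a space of dimension $q$, at any distance from the rest. Their leverages sum to at most $q$, and the other leverages do not increase. Condition (3.2) still holds with $\Lambda=1$. For bounded $q$, the exact optimum is therefore found in quasi-polynomial time.

## VI. Discussion and Comparison

Deletion statistics of the form (1.1) also appear in [Gentleman and Wilk, 1975]. Later exact methods use branch and bound [Agulló, 2001] or geometric enumeration [Hössjer, 1995; Mount et al., 2014; Klouda, 2015]. For the penalized version of the problem, [Meng et al., 2026] bound the search tree by $O(\min\{4^N,N^{p+2}\})$ nodes in our notation. These bounds hold for all data and come with a proof of optimality, but they are polynomial only in fixed dimension. We know of no earlier polynomial bound for the exact optimum in which $L$ and $p$ both grow as powers of $N$ and no separation is assumed.

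Other work in high dimension has different targets. [In et al., 2025] approximate $J^*$ within a factor $1+\varepsilon$, in time exponential in $L$. Iterative trimming recovers the generating coefficients under regularity conditions [Bhatia et al., 2015; Shen and Sanghavi, 2019], but those results do not identify the minimizer of $J_1$ on noisy data.

The closest precedent for our exponent is noise-free. Repeated random elemental fits [Prange, 1962; Fischler and Bolles, 1981] find an exact fit in $\exp(O(Lp/N))$ trials, when the rows are in general position and $L+p\le N/2$. For nearly equal leverages and bounded $\Lambda$, Theorem 6 attains this exponent, up to logarithmic factors, for the exact optimum of noisy data.

Several ingredients are borrowed:

- STEP is a randomized form of the concentration step of [Rousseeuw and Van Driessen, 2006]. Annealing was proposed as an outlier heuristic in [Atkinson and Weisberg, 1991].
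- START combines volume sampling [Avron and Boutsidis, 2013] with bases of maximal volume, as in [Awerbuch and Kleinberg, 2008].
- The Gaussian shift inequality used for Theorem 3 is the one behind the dual Sudakov inequality [Ledoux and Talagrand, 1991].
- Bounding a gap by conditioning on the other coordinates follows the idea of [Beier and Vöcking, 2006].

Our contribution is to charge the cost of annealing to the deleted observations through (2.1) and (2.2), and to bound that charge by their leverage.

The constants are large, and we report no numerical experiments. It remains open whether optimality can be certified within the same time.

## Appendix

**Proof of Theorem 2:** By the Cauchy–Binet formula, the probabilities $\det(X_B)^2$ sum to one, and

$$P(j\notin B)=\det(I-x_jx_j^T)=1-h_j .$$

Thus $\mathbb E|B\setminus S|\le\kappa$, and $|B\setminus S|\le k$ with probability at least $3/4$.

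Write $x_j=\sum_{i\in B}c_{ji}x_i$. For $j\notin B$, Cramer's rule gives $c_{ji}^2=\det(X_{B-i+j})^2/\det(X_B)^2$. Every $d$-set arises as $B-i+j$ in $d(N-d)$ ways, so

$$\mathbb E\sum_{j\notin B,\ i\in B}c_{ji}^2\le d(N-d)\le N^2/4 .$$

With probability at least $1/2$, therefore, $|B\setminus S|\le k$ and all $|c_{ji}|\le N$. Fix such a $B$.

For $j\in S$, let $\bar c_j=(c_{ji})_{i\in B\setminus S}$. Choose $R\subseteq S$ so that $\{\bar c_f:f\in R\}$ is a basis of maximal volume for the span of these vectors. Then $|R|\le|B\setminus S|$ and $R\cap B=\emptyset$. By maximality and Cramer's rule, each $\bar c_j$ equals $\sum_{f\in R}\theta_{jf}\bar c_f$ with $|\theta_{jf}|\le1$.

With probability at least $(N+1)^{-2k}\ge N^{-4k}$, the procedure draws $E=(B\setminus S)\cup R$. Then $B'=(B\cap S)\cup R$ lies in $S$, and its rows are independent. For $j\in S$, the vector $x_j-\sum_f\theta_{jf}x_f$ is a combination of the rows in $B\cap S$, with coefficients of magnitude at most $N(1+|R|)$. Since $|R|+|B\cap S|\le N$, the coefficients of $x_j$ on $B'$ have absolute sum at most

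$$|R|+N(1+|R|)\,|B\cap S|\le N+N(N+1)^2/4\le N^3 .$$

So every member of $S$ is reachable.

For $i\in B'$ we have $|x_i^T(\alpha_0-\beta)|=|r_i(\beta)|\le\tau$. Hence $|r_j(\alpha_0)-r_j(\beta)|\le N^3\tau$ for every reachable $j$. Comparing the selected indices with those in $S$ gives $|r_j(\beta)|\le(2N^3+1)\tau\le3N^3\tau$ on $S_0$. Summing the squares finishes the proof. $\blacksquare$

**Proof of Theorem 3:**

*Part A.* Write $\beta=\beta_U+\beta_V$ and $u=b-\beta_U\in U$. We have

$$D(S,\beta)=D(S,b)+G(b-\beta),\qquad u^TD(S,b)=0,\qquad u^TG\beta_V=0 .$$

It follows that $u^TD(S,\beta)=u^TGu\ge|u|^2/2$, and so $|u|\le2|D(S,\beta)|$.

The point $b+\sqrt\rho\,\xi+\beta_V$ of $\Phi$ is close to $\beta$ when $u+\sqrt\rho\,\xi$ lies in the symmetric set

$$K=\{v\in U:|x_j^Tv|\le\delta_j\text{ for all }j\}.$$

Shifting the Gaussian density and using the symmetry of $K$,

$$P(u+\sqrt\rho\,\xi\in K)=e^{-|u|^2/2\rho}\,\mathbb E\bigl[\mathbf 1_K(\sqrt\rho\,\xi)\cosh(u^T\xi/\sqrt\rho)\bigr]\ge e^{-|u|^2/2\rho}\,P(\sqrt\rho\,\xi\in K).$$

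Each $x_j^T\xi$ has variance at most $h_j$, so $P(\sqrt\rho\,\xi\notin K)\le2N\cdot N^{-9/2}\le1/N$. This proves the first bound. The step uses at most $2N^2$ functions, which have at most $(4N^2+1)^k\le N^{5k}$ patterns. This proves the second.

*Part B.* At a point close to $\beta$, the score of each index $j$ lies in $[\,|r_j(\beta)|-2\delta_j,\ |r_j(\beta)|\,]$. The score of $j\in S'$ is at most that of $i\notin S'\cup F$, which gives (2.2). $\blacksquare$

**Proof of Theorem 5:** Rescale so that $\sigma=1$, and put $\varepsilon=1/\ell$. We will take $C_0\ge4$. Since $\Gamma\le L$, we may assume $C_0\Theta\le L$. Then $T^2\le L/\kappa\le N$ and $\kappa/L\le1/(4\ell^4)$. Until Step 5 we use only $4\Theta\le L$, so no constant before that step depends on $C_0$.

Call $j$ *light* if $h_j\le\kappa/L$. Fewer than $L$ indices are not light, so their leverages sum to at most $\kappa$. Let $\mathcal E$ be the event

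$$t\le T,\qquad|e_j|\le2\ell,\qquad|(He)_j|\le2\ell\sqrt{h_j}\quad\text{for all } j .$$

The last two conditions fail with probability at most $4/N$. On $\mathcal E$, every light $j$ has $|(He)_j|\le\varepsilon$.

*Step 1: guessing the means of the residuals without seeing the noise.* Fix $e\in\mathcal E$, and define

$$w=(I-H)e,\qquad\beta=\alpha^*-X^Te,\qquad\nu=\mu-X\beta=r(\alpha^*)-w .$$

Then $|w_j|\le4T$ for all $j$. The normal equations for $S^*$ and the identity $X^Tw=0$ give

$$|\nu_i|\le5T\quad(i\in S^*),\qquad\Bigl|\sum_{i\in S^*}\nu_ix_i\Bigr|=\Bigl|\sum_{j\in O}w_jx_j\Bigr|\le4T\sqrt L. \tag{1}$$

For the analysis only, run the procedures of Section II on the responses $\mu$, with $F=\emptyset$. In this step, $D$ refers to these responses. Put

$$\rho_s=4^{n-s}\,\frac{L}{9\kappa\ell^4},\qquad s=1,\dots,n,$$

where $n\ge2$ is the least integer for which $\rho_1\ge N^7T^2$. Then $n\le C\ell^2$, and $\delta_{jn}\le\varepsilon$ for light $j$.

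Run START and steps $1,\dots,n-1$, and then draw the flat of step $n$. On this flat, choose uniformly a sign pattern of the functions

$$\mu_j-x_j^T\alpha-i\varepsilon,\qquad j\in A,\quad i\in\mathbb Z,\quad|i|\le6T\ell+1 .$$

There are at most $N^{Ck}$ patterns. Let $\hat\alpha$ realize the chosen one, and put $z_j=[\mu_j-x_j^T\hat\alpha]$, where $[\,\cdot\,]$ denotes clipping to the interval from $-6T$ to $6T$. If START aborts, put $z=0$. The law of $z$ does not depend on $e$.

If the chosen pattern is that of a point close to $\beta$, then

$$|z_j-[\nu_j]|\le2\varepsilon\qquad\text{for every light } j. \tag{2}$$

We bound the probability of (2) from below. Theorem 2 applies to $(S^*,\beta,5T)$, and its conclusion makes the first exponent in Theorem 3A at most 450. After a faithful step $s$, (2.2) gives $|\nu_j|\le5T+2\delta_{js}$ on $S_s\setminus S^*$. By (1),

$$|D(S_s,\beta)|^2\le32LT^2+2\sum_{j\in S_s\triangle S^*}\nu_j^2\le C(LT^2+\kappa\ell^2\rho_s).$$

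The remaining exponents thus sum to at most $C(LT^2/\rho_n+n\kappa\ell^2)\le C\Theta$. The choices of $E$ and of the patterns contribute a factor $N^{-Ckn}\ge e^{-C\Theta}$. Hence (2) has probability at least $ce^{-C_1\Theta}$, for an absolute constant $C_1$.

For a fixed vector $z$, let $\mathcal E_z$ be the event that $\mathcal E$ and (2) both hold. By Fubini's theorem, every event $\mathcal B$ determined by $e$ satisfies

$$P(\mathcal E\cap\mathcal B)\le Ce^{C_1\Theta}\sup_zP(\mathcal E_z\cap\mathcal B). \tag{3}$$

From now on $z$ is fixed.

*Step 2: a lower bound on $t$.* On $\mathcal E_z$, a light index with $a_j\le2T$ has $|\nu_j|\le6T$. Since $r_j(\alpha^*)=\nu_j+e_j-(He)_j$, such an index satisfies

$$\bigl|\,a_j-|z_j+e_j|\,\bigr|\le3\varepsilon. \tag{4}$$

Let $v\ge0$ be the least number for which the probabilities $\pi_j=P(|z_j+e_j|>v)$, summed over the light indices, total at most $16L\ell^2$.

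Suppose that $\mathcal E_z$ holds and $t<v-3\varepsilon$. Then $v>0$, so this total equals $16L\ell^2$. By (4), no light member of $S^*$ has $|z_j+e_j|>v$. At most $L$ of these independent events therefore occur, and the Chernoff bound gives

$$P(\mathcal E_z,\ t<v-3\varepsilon)\le e^{-2L\ell^2}=N^{-2L}. \tag{5}$$

Let $\mathcal E_z'=\mathcal E_z\cap\{t\ge v-3\varepsilon\}$.

*Step 3: densities near the cut.* Put $\zeta_j=\max\{0,\,v-|z_j|-6\varepsilon\}$ for light $j$, and $\zeta_j=0$ otherwise. By (4), on $\mathcal E'_z$,

$$j\in O\ \text{ and }\ g_j\le T\quad\Longrightarrow\quad|e_j|\ge\zeta_j. \tag{6}$$

Let $f_j=\varphi(\zeta_j)$, where $\varphi$ is the standard normal density. If $\zeta_j\ge2\ell$, then $f_j\le N^{-2}$. If $j$ is light and $\zeta_j<2\ell$, then

$$\pi_j\ge P(e_j>\zeta_j+6\varepsilon)\ge\varepsilon\varphi(\zeta_j+7\varepsilon)\ge c\,\varepsilon f_j .$$

The $f_j$ of the light indices thus sum to at most $CL\ell^3$. Treating light and other indices separately,

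$$\sum_{j\in A}f_jh_j\le\frac\kappa L\,CL\ell^3+\kappa\le C\kappa\ell^3. \tag{7}$$

*Step 4: an exponential moment.* Define $\psi_j(g)=\min\{1,h_jT/g\}$ for $0\le g\le T$, with $\psi_j(0)=1$, and $\psi_j(g)=0$ elsewhere. Let $Z=\sum_{j\in O}\psi_j(g_j)$. Since $a_j=g_j+t$, on $\mathcal E$ we have

$$\Gamma\le2\kappa+Z. \tag{8}$$

Also, because $h_j\ge1/N$,

$$\int\psi_j(g)\,dg=h_jT\bigl(1+\ln(1/h_j)\bigr)\le2h_jT\ell^2 .$$

The inequality $e^x\le1+2x$ on $[0,1]$, together with (6), gives

$$\mathbf 1_{\mathcal E'_z}\,(e^Z-1)\le\sum_{1\le|W|\le L}\mathbf 1\{W\subseteq O\}\prod_{j\in W}2\psi_j(g_j)\,\mathbf 1\{|e_j|\ge\zeta_j\}. \tag{9}$$

Fix $W$. Let $S^W$ be the lexicographically first minimizer of $J_1$ among the $(N-L)$-subsets of $A\setminus W$. Define $\alpha^W$ and $t^W$ from $S^W$ as in Definition 2. All three depend only on the noise outside $W$. When $W\subseteq O$ we have $S^W=S^*$, and therefore

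$$g_j=|\mu_j+e_j-x_j^T\alpha^W|-t^W\qquad(j\in W).$$

Substitute this expression into the term of (9) belonging to $W$, drop the indicator of $W\subseteq O$, and condition on the noise outside $W$. The factors are now independent. The density of $e_j$ is at most $f_j$ where $|e_j|\ge\zeta_j$. So the factor for $j$ has expectation at most $4f_j\int\psi_j\le8f_jh_jT\ell^2$.

Sum over $W$ and use (7) and $\kappa T\ell^5\le\Theta$. After enlarging $C_1$,

$$\mathbb E\bigl[\mathbf 1_{\mathcal E'_z}(e^Z-1)\bigr]\le\prod_{j\in A}\bigl(1+8f_jh_jT\ell^2\bigr)-1\le e^{C_1\Theta}-1. \tag{10}$$

*Step 5: conclusion.* Take $C_0=2C_1+4$. By (8) and $\kappa\le\Theta$, on $\mathcal E$ the inequality $\Gamma>C_0\Theta+\lambda$ implies $Z>2C_1\Theta+\lambda$. Markov's inequality and (10) give

$$P(\mathcal E'_z,\ \Gamma>C_0\Theta+\lambda)\le2\,(e^{C_1\Theta}-1)\,e^{-2C_1\Theta-\lambda}.$$

Add (5), apply (3), and use $C_1\Theta\le L$:

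$$P(\mathcal E,\ \Gamma>C_0\Theta+\lambda)\le C\,(1-e^{-C_1\Theta})\,e^{-\lambda}+C\,(e/N^2)^L .$$

The first term is at most $C\min(1,\Theta)e^{-\lambda}$, and the second is at most $C/N$. Adding the probability $4/N$ that the noise conditions in $\mathcal E$ fail completes the proof. $\blacksquare$
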